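\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\nor}[1]{\left\| #1 \right\|}
\newcommand{\ang}[1]{\left\langle #1 \right\rangle}

\title[Worst-Case Gaussian Approximation of Deep Networks]{The Worst-Case Error in the Gaussian Approximation of Deep Neural Networks}
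\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 60G15, 68T07}
\keywords{Random neural networks, Wasserstein distance, lower bounds, Bures metric}

\begin{document}

\begin{abstract}
Basteri and Trevisan proved that a Gaussian network of width $n$ approaches its Gaussian limit at rate $n^{-1/2}$ in the quadratic Wasserstein distance. For fixed non-degenerate data, the rate was later improved to $n^{-1}$. We show that, uniformly over Lipschitz activations and bounded inputs, the original exponent is the correct one. For $k$ inputs and layer sizes $n_1,\dots,n_L$, we bound the squared distance by $5k^2n_L\sum_{\ell<L}1/n_\ell$, with no dependence on the spectrum of the kernel and no further dependence on the depth. Three examples attain this bound. The first does so up to logarithms at every fixed depth, jointly in $k\ge2$ and all the layer sizes. The others do so up to absolute constants, for wide outputs and for deep networks with a single input and output.
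\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of deep learning starts by replacing a large random network with its infinitely wide limit. In practice the width is only one of several large parameters, alongside the depth, the number of data points and the number of outputs. The data may also be nearly degenerate, and the activation may be tuned to the architecture. It is therefore natural to ask what can be guaranteed about the replacement from the architecture alone.

\subsection{Random neural networks}
The Gaussian limit of wide networks was found by Neal \cite{Neal} for one hidden layer and extended to deep networks in \cite{Lee,Matthews}. Basteri and Trevisan \cite{BT} made the deep case quantitative. They considered a fully connected network $f^{(L)}$ with Gaussian parameters, Lipschitz activation $\sigma$ and layer sizes $n_0,\dots,n_L$, evaluated on a set $\X$ of $k$ inputs. Writing $G^{(L)}$ for the limit, they proved
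\begin{equation}\label{eq:BT}
\W_2\big(f^{(L)}[\X],G^{(L)}[\X]\big)\le C(\sigma,\X,L)\,\sqrt{n_L}\sum_{\ell=1}^{L-1}\frac1{\sqrt{n_\ell}},
\end{equation}
and asked whether this inequality is sharp in some sense. Their constant involves the reciprocals of the smallest positive eigenvalues of the limiting kernels, which can be arbitrarily large for bounded inputs.

For fixed $\sigma$, $\X$, $L$, $n_L$ and non-degenerate kernels, the answer is negative: the rate in the hidden width $n$ is $1/n$ \cite{FHMNP,Trevisan,CP}. These results leave open whether the rate $1/n$, or even $n^{-1/2}$, holds with a constant that does not depend on the activation and the data.

\subsection{Our contribution}
We show that the rate $n^{-1/2}$ holds uniformly and that its exponent cannot be improved. To fix the scale, take weights $W^{(\ell)}_{ij}$ of variance $1/n_\ell$ and no biases. Define the \emph{worst-case error}
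\[
\Err=\Err(k;n_1,\dots,n_L)=\sup\,\W_2\big(f^{(L)}[\X],G^{(L)}[\X]\big).
\]
The supremum runs over all $1$-Lipschitz $\sigma$ with $\sigma(0)=0$, all $n_0$, and all sets $\X\subseteq\R^{n_0}$ of $k$ inputs with $\nor{x}^2\le n_0$. The same $\sigma$ is used in every layer. The hidden sizes enter our result through
\[
\tau=\sum_{\ell=1}^{L-1}\frac1{n_\ell}.
\]

\begin{theorem}\label{thm:main}
For every $k\ge1$, $L\ge2$ and all layer sizes,
\begin{equation}\label{eq:main}
\Err\le\sqrt5\;k\sqrt{n_L\tau}.
\end{equation}
Conversely, the following hold with an absolute constant $c>0$ and a constant $c_L>0$ that depends only on $L$.
\begin{enumerate}[(i)]
\item \emph{Fixed depth.} If $k\ge2$ and $k\tau\le c_L$, then
\[
\Err\ge c_L\,\frac{k\sqrt{n_L\tau}}{\log^6(1/\tau)}.
\]
\item \emph{Large depth.} If all hidden sizes equal $n$ and $n^{1/3}\le L-1\le cn$, then
\[
\Err\ge c\sqrt{k\,n_L\tau}.
\]
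\item \emph{Wide output.} If $k\tau\le1/44$ and $n_L\tau\ge1$, then
\[
\Err\ge\tfrac16\,k\sqrt{n_L\tau}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:general} gives a more precise upper bound, with biases and arbitrary variances. Some restriction on $k\tau$ is needed in the lower bounds, because the independent coupling gives $\Err\le\sqrt{2kn_L}$.

At fixed depth, $\sqrt\tau$ is comparable to $\sum_\ell n_\ell^{-1/2}$. Hence (i) answers the question of \cite{BT}. As a uniform estimate, \eqref{eq:BT} is sharp up to logarithms in the output size and in each hidden size, and its best constant is of order $k$. This is true even for a single output, and wherever the narrowest layer is placed. Logarithms do occur in this problem: for one input, one output and one hidden layer of size $n$, we prove that $\Err$ is exactly of order $(n\log n)^{-1/2}$.

When the depth grows, \eqref{eq:main} replaces the sum $L/\sqrt n$ in \eqref{eq:BT} by $\sqrt{L/n}$. By (ii), this is the exact order of $\Err$ for every fixed $k$, once $L$ exceeds $n^{1/3}$. The example is the soft-thresholding activation. It shows that a single output neuron, evaluated at a single input, can be much farther from its limit than the ratio $L/n$ that governs the perturbative theory \cite{RYH,Hanin}.

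Finally, (iii) applies whenever the output is at least as wide as some hidden layer. In that regime \eqref{eq:main} is sharp in all the parameters at once, within a factor of $14$.

\subsection{Related literature}
The rate $1/n$ was proved by Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} in dimension one, together with lower bounds of the same order. Trevisan \cite{Trevisan} and Celli and Peccati \cite{CP} obtained it in $\W_2$ for finite input sets with non-degenerate kernels. There is no conflict with our examples, in which the activation or the inputs vary with the architecture. Inequality \eqref{eq:BT} was extended to tensor programs in \cite{AMT}, with a constant that depends on the program and its inputs.

Two recent works on explicit constants are the closest to our upper bound. Wiederhold, Ayday and Ghoshdastidar \cite{WAG} control the dependence on $k$ for one hidden layer. They assume a lower bound on the positive eigenvalues, which forces the kernel to have bounded rank. Celli \cite{Celli} treats general weight distributions and obtains convergence for Lipschitz activations up to depths of order $(\log n)^{1/3}$. Her bound for several inputs depends on a smallest eigenvalue. She also obtains bounds of order $\sqrt\tau$ or better for special activations, such as ReLU at one input.

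Our proof of \eqref{eq:main} keeps the layerwise coupling of \cite{BT}. Like Guth, M\'enard, Rochette and Mallat \cite{GMRM}, we compare kernels in the Bures metric, whose description by a Lyapunov equation is classical \cite{BJL}. The new step is to add a small, adaptively chosen noise to each layer, so that its sampling error becomes a centered perturbation. The squared errors then add up, and the Poincar\'e inequality removes the eigenvalues.

For sums of independent vectors, the use of a Poincar\'e inequality to bound $\W_2$ appears in \cite{CFP}. Zhai \cite{Zhai} showed that $k/\sqrt n$ is, up to a logarithm, the worst rate for vectors of norm $\sqrt k$ in $\R^k$. His lower bound uses lattice-valued sums, whereas ours must be realized by a Lipschitz activation and Gaussian weights. An instability of the variance recursion for soft thresholding was observed in \cite{Price}. Our third example is a product of Gaussian matrices, a model studied in total variation in \cite{LW}.

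\subsection{Extensions and future work}
We have not optimized the power of the logarithm in (i). We also do not determine $\Err$ in every regime. In particular, if $n_L\tau$ is small and $L\to\infty$, our bounds do not match when $L\ll n^{1/3}$ or when $k$ grows as well. It would also be interesting to find the worst-case error over the inputs for a prescribed activation, such as ReLU.

\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:upper} proves the upper bound, using a lemma established in Section~\ref{sec:lemma}. The three examples are in Section~\ref{sec:lower}. Section~\ref{sec:remarks} discusses logarithms and biases.

\section{Notation}\label{sec:notation}

We write $\nor{\cdot}$ for the Euclidean or Frobenius norm, $\nor{X}_p=(\EE\nor X^p)^{1/p}$, and $1_k\in\R^k$ for the vector of ones. Scalar functions act on vectors and matrices entrywise, except that $\sqrt A$ and $e^{A}$ denote matrix functions. The centered Gaussian law with covariance $A$ is $\N(A)$, and $\zeta$ is a standard real Gaussian variable. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

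\subsection{Wasserstein distance}
The distance $\W_2(X,Y)$ is the infimum of $\nor{X-Y}_2$ over all couplings of the two laws. Its square is convex under mixtures, and it does not increase under $1$-Lipschitz maps. Splitting the coordinates into blocks gives
\begin{equation}\label{eq:blocks}
\W_2^2\big((X_j)_j,(Y_j)_j\big)\ge\sum_j\W_2^2(X_j,Y_j).
\end{equation}
The Bures distance between positive semi-definite matrices is $\B(A,A')=\W_2(\N(A),\N(A'))$. In particular $\B^2(A,0)=\tr A$. Any square integrable pair $(X,Y)$ has the same second moments as some centered Gaussian pair, so
\begin{equation}\label{eq:bures}
\B\big(\EE[XX^\top],\EE[YY^\top]\big)\le\nor{X-Y}_2.
\end{equation}

\subsection{Deep neural networks}
We identify $\X$ with an $n_0\times k$ matrix and drop it from the notation. The layers $f^{(\ell)}\in\R^{n_\ell\times k}$ are
\[
f^{(1)}=W^{(0)}\X+b^{(0)}1_k^\top,\qquad f^{(\ell+1)}=W^{(\ell)}\sigma(f^{(\ell)})+b^{(\ell)}1_k^\top.
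\]
The entries of $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and $b^{(\ell)}\in\R^{n_{\ell+1}}$ are independent centered Gaussian variables, with variances $c_w^{(\ell)}/n_\ell$ and $c_b^{(\ell)}$. Theorem~\ref{thm:main} concerns the case $c_w^{(\ell)}=1$, $c_b^{(\ell)}=0$.

Let $\Lip_s(\sigma)$ be the least constant such that, for all $u,v\in\R$,
\[
|\sigma(u)-\sigma(v)|^2+|\sigma(-u)-\sigma(-v)|^2\le2\Lip_s(\sigma)^2|u-v|^2.
\]
Then $\Lip_s(\sigma)\le\Lip(\sigma)$, and $\Lip_s(\sigma)^2=1/2$ for ReLU. Put
\[
\rho_\ell=c_w^{(\ell)}\Lip_s(\sigma)^2,\qquad\theta_\ell=c_w^{(\ell)}\Lip(\sigma)^2.
\]
If $(U,V)$ has the same law as $(-U,-V)$, then
\begin{equation}\label{eq:sym}
c_w^{(\ell)}\,\EE\nor{\sigma(U)-\sigma(V)}^2\le\rho_\ell\,\EE\nor{U-V}^2.
\end{equation}

\subsection{Neural network Gaussian processes}
The matrix $G^{(\ell)}\in\R^{n_\ell\times k}$ has independent rows of law $\N(K^{(\ell)})$. Here $K^{(1)}=c_w^{(0)}\X^\top\X/n_0+c_b^{(0)}1_k1_k^\top$ and $K^{(\ell+1)}=\Psi_\ell(K^{(\ell)})$, where
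\[
\Psi_\ell(A)=c_w^{(\ell)}\,\EE\big[\sigma(U)\sigma(U)^\top\big]+c_b^{(\ell)}1_k1_k^\top,\qquad U\sim\N(A).
\]
These maps satisfy
\begin{equation}\label{eq:contraction}
\B^2(\Psi_\ell(A),\Psi_\ell(A'))\le\rho_\ell\,\B^2(A,A').
\end{equation}
To see this, take an optimal coupling $(U,V)$ and make it symmetric by an independent random sign. Apply \eqref{eq:bures} to $(c_w^{(\ell)})^{1/2}\sigma(U)+(c_b^{(\ell)})^{1/2}\zeta1_k$ and to the same expression with $V$, where $\zeta$ is independent of $(U,V)$. Then use \eqref{eq:sym}.

In the absence of biases we will use a \emph{scaling property}: replacing $\X$ by $s\X$ and $\sigma$ by $s\sigma(\cdot/s)$, with $s>0$, multiplies $f^{(L)}$ and $G^{(L)}$ by $s$ and preserves $\Lip(\sigma)$.

\section{Proof of the Upper Bound}\label{sec:upper}

We prove \eqref{eq:main} together with the following more precise statement.

\begin{theorem}\label{thm:general}
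For every Lipschitz $\sigma$, every set of $k$ inputs, and all variances and layer sizes,
\begin{equation}\label{eq:general}
\W_2^2\big(f^{(L)},G^{(L)}\big)\le8kn_L\sum_{\ell=1}^{L-1}\frac{\theta_\ell\tr K^{(\ell)}}{n_\ell}\prod_{j=\ell+1}^{L-1}\Big(\rho_j+\frac{2k\theta_j}{n_j}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Consider ReLU with $c_w^{(\ell)}=2$, no biases, and inputs with $\nor x^2=n_0$. Then $\rho_\ell=1$, $\theta_\ell=2$ and $\tr K^{(\ell)}=2k$, so
\[
\W_2^2(f^{(L)},G^{(L)})\le16\,k\tau\,e^{4k\tau}\,\EE\|G^{(L)}\|^2.
\]
At equal widths, the relative error therefore vanishes on every such data set as soon as $kL=o(n)$.
\end{remark}

We construct an auxiliary network $g^{(\ell)}$ from the same weights and biases and from independent standard Gaussian matrices $Z^{(\ell)}\in\R^{n_{\ell+1}\times k}$. Let $\mathcal F_\ell$ be generated by $W^{(j)},b^{(j)},Z^{(j)}$ for $j<\ell$. The matrix $g^{(\ell)}$ will be $\mathcal F_\ell$-measurable. Given $\mathcal F_{\ell-1}$, its rows will be independent with law $\N(A_\ell)$, for some $\mathcal F_{\ell-1}$-measurable $A_\ell$. We track the quantities
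\[
D_\ell=\frac{\EE\|f^{(\ell)}-g^{(\ell)}\|^2}{n_\ell},\qquad E_\ell=\EE\,\B^2(A_\ell,K^{(\ell)}),\qquad T_\ell=\EE\tr A_\ell.
\]
By the triangle inequality and convexity,
\begin{equation}\label{eq:split}
\W_2(f^{(L)},G^{(L)})\le\sqrt{n_LD_L}+\sqrt{n_LE_L}.
\end{equation}

\noindent\emph{Base case.} Set $g^{(1)}=f^{(1)}$ and $A_1=K^{(1)}$. Then $D_1=E_1=0$.

\smallskip
\noindent\emph{Induction step.} The noise added to the next layer comes from the following lemma, whose proof we postpone.

\begin{lemma}\label{lem:noise}
Let $U_1,\dots,U_n\in\R^k$ be independent with law $\N(A)$, and let
\[
\widehat M=\frac{c_w^{(\ell)}}n\sum_{m=1}^n\sigma(U_m)\sigma(U_m)^\top+c_b^{(\ell)}1_k1_k^\top.
\]
There is a positive semi-definite matrix $N$, which is a Borel function of $(A,U_1,\dots,U_n)$, such that
\begin{equation}\label{eq:trace}
\EE\tr N\le\frac{k\theta_\ell\tr A}{n}
\end{equation}
and, for every deterministic positive semi-definite $K$,
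\begin{equation}\label{eq:pyth}
\EE\,\B^2(\widehat M+N,K)\le\B^2(\Psi_\ell(A),K)+\EE\tr N.
\end{equation}
\end{lemma}

Apply the lemma, conditionally on $\mathcal F_{\ell-1}$, to the rows of $g^{(\ell)}$. With the resulting matrices $\widehat M$ and $N$, define
\[
g^{(\ell+1)}=W^{(\ell)}\sigma(g^{(\ell)})+b^{(\ell)}1_k^\top+Z^{(\ell)}\sqrt N,\qquad A_{\ell+1}=\widehat M+N.
\]
Given $\mathcal F_\ell$, the rows of $g^{(\ell+1)}$ are independent with law $\N(A_{\ell+1})$, as required.

\smallskip
\noindent\emph{First term.} Given $\mathcal F_{\ell-1}$, the pair $(f^{(\ell)},g^{(\ell)})$ is centered Gaussian, so its law is symmetric. Integrating out $W^{(\ell)}$ and $Z^{(\ell)}$, and using \eqref{eq:sym} and \eqref{eq:trace}, we obtain
\begin{equation}\label{eq:D}
D_{\ell+1}=\frac{c_w^{(\ell)}}{n_\ell}\EE\|\sigma(f^{(\ell)})-\sigma(g^{(\ell)})\|^2+\EE\tr N\le\rho_\ell D_\ell+\frac{k\theta_\ell T_\ell}{n_\ell}.
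\end{equation}

\noindent\emph{Second term.} By \eqref{eq:pyth} with $K=K^{(\ell+1)}$, followed by \eqref{eq:contraction} and \eqref{eq:trace},
\begin{equation}\label{eq:E}
E_{\ell+1}\le\rho_\ell E_\ell+\frac{k\theta_\ell T_\ell}{n_\ell}.
\end{equation}

\noindent\emph{Conclusion.} The triangle inequality for $\B$ gives $T_\ell\le2\tr K^{(\ell)}+2E_\ell$. Thus $s_\ell=\max\{D_\ell,E_\ell\}$ satisfies
\[
s_{\ell+1}\le\Big(\rho_\ell+\frac{2k\theta_\ell}{n_\ell}\Big)s_\ell+\frac{2k\theta_\ell\tr K^{(\ell)}}{n_\ell}.
\]
By \eqref{eq:split} the squared distance is at most $4n_Ls_L$, and \eqref{eq:general} follows.

In the setting of Theorem~\ref{thm:main} we have $\rho_\ell,\theta_\ell\le1$ and $|\sigma(z)|\le|z|$. Hence $T_1\le k$ and $T_{\ell+1}\le(1+k/n_\ell)T_\ell$. Summing \eqref{eq:D} and \eqref{eq:E} over the layers gives
\[
s_L\le k\sum_{\ell=1}^{L-1}\frac k{n_\ell}\prod_{j=1}^{\ell-1}\Big(1+\frac k{n_j}\Big)\le k(e^{k\tau}-1).
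\]
If $k\tau\le2/5$, then $4(e^{k\tau}-1)\le5k\tau$, which yields \eqref{eq:main}. Otherwise the independent coupling gives $\Err^2\le2kn_L\le5k^2n_L\tau$. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{sec:lemma}

Write $M=\EE\widehat M=\Psi_\ell(A)$ and $\Delta=\widehat M-M$. Since $\widehat M$ is positive semi-definite, it vanishes almost surely on the kernel of $M$. Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $M$, with orthonormal eigenvectors $u_1,\dots,u_r$, and put $\Delta_{ij}=u_i^\top\Delta u_j$. Define
\[
\Gamma=\int_0^\infty e^{-sM}\Delta e^{-sM}\,ds=\sum_{i,j\le r}\frac{\Delta_{ij}}{\lambda_i+\lambda_j}u_iu_j^\top,\qquad N=\Gamma M\Gamma.
\]
We set $\Gamma=0$ on the null set where the integral diverges. The matrix $\Gamma$ is symmetric and centered, and $\Gamma M+M\Gamma=\Delta$. Therefore
\[
\widehat M+N=(\Id+\Gamma)M(\Id+\Gamma).
\]
Let $(U,V)$ be an optimal coupling of $\N(M)$ and $\N(K)$, independent of $\Gamma$. Given $\Gamma$, the vector $(\Id+\Gamma)U$ has law $\N(\widehat M+N)$. Because $\EE\Gamma=0$,
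\[
\EE\,\B^2(\widehat M+N,K)\le\EE\nor{U-V+\Gamma U}^2=\B^2(M,K)+\EE\tr N.
\]
This is \eqref{eq:pyth}.

To prove \eqref{eq:trace}, symmetrize in $i$ and $j$ to get
\[
\tr N=\sum_{i,j\le r}\frac{\lambda_j\Delta_{ij}^2}{(\lambda_i+\lambda_j)^2}=\frac12\sum_{i,j\le r}\frac{\Delta_{ij}^2}{\lambda_i+\lambda_j}.
\]
Consider the functions $X_i(z)=(c_w^{(\ell)})^{1/2}\langle u_i,\sigma(\sqrt Az)\rangle$ of a standard Gaussian vector $z\in\R^k$. The $m$-th component of $\sigma(\sqrt Az)$ has Lipschitz constant at most $\Lip(\sigma)A_{mm}^{1/2}$. Hence
\[
\EE X_i^2\le\lambda_i,\qquad\sum_{j\le r}\nor{\nabla X_j}^2\le\theta_\ell\tr A\quad\text{almost everywhere}.
\]
Independence, the Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
\begin{align*}
n\,\EE\Delta_{ij}^2=\operatorname{Var}(X_iX_j)&\le\EE\nor{X_i\nabla X_j+X_j\nabla X_i}^2\\
&\le(\lambda_i+\lambda_j)\,\EE\Big[\frac{X_i^2}{\lambda_i}\nor{\nabla X_j}^2+\frac{X_j^2}{\lambda_j}\nor{\nabla X_i}^2\Big].
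\end{align*}
The factors $\lambda_i+\lambda_j$ cancel, and we conclude that
\[
\EE\tr N\le\frac1n\sum_{i\le r}\EE\Big[\frac{X_i^2}{\lambda_i}\sum_{j\le r}\nor{\nabla X_j}^2\Big]\le\frac{r\theta_\ell\tr A}n.
\]
Since $r\le k$, the lemma is proved. \qed

\section{Proof of the Lower Bounds}\label{sec:lower}

Throughout this section $c_w^{(\ell)}=1$ and $c_b^{(\ell)}=0$.

\subsection{Fixed depth}
We perturb a linear activation by an oscillation placed far in the Gaussian tail. In the limit, the oscillation contributes a nearly isotropic vector in about $k/2$ dimensions. In the narrowest layer, only $o(k)$ neurons reach it on average. Their contribution is a sparse combination of plane waves, and no coupling can correlate it appreciably with the Gaussian vector.

\begin{proposition}\label{prop:fixed}
Fix $L\ge2$ and let $n=\min\{n_1,\dots,n_{L-1}\}$. If $n$ is large enough in terms of $L$ and $2\le k\le n$, then
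\[
\Err\ge c_L\,k\sqrt{n_L/n}\,(\log n)^{-11/2}.
\]
\end{proposition}

This implies Theorem~\ref{thm:main}(i), since $1/n\le\tau\le L/n$.

\begin{proof}
By \eqref{eq:blocks} we may take $n_L=1$. In this proof constants may depend on $L$. All estimates are as $n\to\infty$, uniformly in $k$. We call a quantity \emph{negligible} if it is $O(n^{-s})$ for every $s$, and an event negligible if its probability is.

\smallskip
\noindent\emph{Construction.} Put
\[
\Lambda=\log n,\quad q=\lfloor k/2\rfloor,\quad d=\lceil\log_2k\rceil\le2\Lambda,\quad p=\frac q{n\Lambda^3},\quad\kappa=\frac1{2\Lambda^4}.
\]
Define $t$ by $\PP(|\zeta|>t)=p$. Since $n^{-2}\le p\le\Lambda^{-3}$, we have $t\to\infty$ and $t^2\le4\Lambda$. With $\alpha=1-1/\Lambda$, set
\[
h(z)=\min\{1,t(|z|-t)^+\},\qquad\psi(z)=\frac{h(z)\cos(\Lambda^3z)}{2\Lambda^3},\qquad\sigma(z)=\alpha z+\frac{\psi(z)}\Lambda.
\]
The function $\psi$ is even and $1$-Lipschitz. Hence $\sigma$ is $1$-Lipschitz, and $\sigma(0)=0$.

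Choose a set $I$ of $q$ nonzero points of $\{0,1\}^d$ and let $n_0=d+1$. The inputs are
\[
\pm x_e,\qquad x_e=\sqrt{n_0}\,(1,\Lambda^{-2}e),\qquad e\in I,
\]
together with the origin if $k$ is odd. They satisfy $\nor{x}^2\le4n_0$, which suffices by the scaling property. Define $F,\bar G\in\R^I$ by
\[
F[e]=\frac{f^{(L)}(x_e)+f^{(L)}(-x_e)}2,\qquad\bar G[e]=\frac{G^{(L)}(x_e)+G^{(L)}(-x_e)}2.
\]
Taking even parts is a $1$-Lipschitz map. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\W_2(F,\bar G)\ge c\kappa\sqrt{pq}=\frac{cq}{2\sqrt n\,\Lambda^{11/2}}.
\end{equation}

\noindent\emph{One neuron.} In this step and the next two, we use only that every hidden size is at least $n$. Let $u^{(\ell)}$ be the network with the same weights and activation $z\mapsto\alpha z$. Its $i$-th neuron in layer $\ell$ has the form
\[
u_i^{(\ell)}(\pm x_e)=\pm\big(\beta_i^{(\ell)}+\Lambda^{-2}\langle w_i^{(\ell)},e\rangle\big).
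\]
We drop the indices when considering a single neuron. By rotation invariance, $(\beta,w)\in\R^{1+d}$ is distributed as a standard Gaussian vector multiplied by an independent factor
\[
R=\alpha^{\ell-1}\prod_{j=1}^{\ell-1}(\chi^2_{n_j}/n_j)^{1/2},
\]
where the chi-square variables are independent. Outside a negligible event,
\[
|R-1|\le C/\Lambda\qquad\text{and}\qquad|\ang{w,e}|\le\Lambda^{5/4}.
\]
The first bound gives $(t\pm1/t)/R=t+O(1/t)$. By the Gaussian tail asymptotics, both probabilities $\PP(|\beta|>t\pm1/t)$ then lie between $cp$ and $Cp$. The second bound gives
\[
|h(u(x_e))-h(\beta)|\le2\Lambda^{-1/4}\,\mathbf 1_{\{|\beta|>t-1/t\}}.
\]
Consequently
\begin{equation}\label{eq:h}
cp\le\EE h(\beta)^2\le\EE h(\beta)\le Cp,\qquad\EE|h(u(x_e))-h(\beta)|^2=o(p).
\end{equation}

\noindent\emph{Expansion of the network.} We have $f^{(1)}=u^{(1)}$ and
\[
f^{(\ell+1)}-u^{(\ell+1)}=W^{(\ell)}\big(\alpha(f^{(\ell)}-u^{(\ell)})+\Lambda^{-1}\psi(f^{(\ell)})\big).
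\]
Fix an input, and let $y_\ell$ be the $L^2$ norm of one neuron of $f^{(\ell)}-u^{(\ell)}$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:h} gives $y_{\ell+1}\le y_\ell+C\kappa\sqrt p$. Thus $y_\ell\le C\kappa\sqrt p$ for all $\ell$. Iterating the same identity gives
\[
f^{(L)}=u^{(L)}+\frac1\Lambda\sum_{\ell=1}^{L-1}a^{(\ell)}\psi(f^{(\ell)}),\qquad a^{(\ell)}=\alpha^{L-1-\ell}W^{(L-1)}\cdots W^{(\ell)}.
\]
The row vector $a^{(\ell)}$ is independent of $W^{(0)},\dots,W^{(\ell-1)}$, and
\begin{equation}\label{eq:a}
\EE\big[a_i^{(\ell)}a_j^{(\ell)}\big]=\alpha^{2(L-1-\ell)}\delta_{ij}/n_\ell.
\end{equation}
Replacing $\psi(f^{(\ell)})$ by $\psi(u^{(\ell)})$ therefore costs $O(\kappa\sqrt p/\Lambda)$ in $L^2$ at each input. By \eqref{eq:h}, replacing next $h(u)$ by $h(\beta)$ costs $o(\kappa\sqrt p)$. The term $u^{(L)}$ is odd in the input and does not contribute to $F$. In terms of the plane waves $\varphi(s,v)=(\cos(s+\ang{v,e}))_{e\in I}$, we have shown that
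\begin{equation}\label{eq:expansion}
F=\sum_{\ell=1}^{L-1}S_\ell+Q,\qquad\nor Q_2=o(\kappa\sqrt{pq}),
\end{equation}
where
\[
S_\ell=\kappa\sum_{i=1}^{n_\ell}a_i^{(\ell)}h(\beta_i^{(\ell)})\,\varphi(\Lambda^3\beta_i^{(\ell)},\Lambda w_i^{(\ell)}).
\]

\noindent\emph{Second moments.} Let $\ell<\ell'$. Changing the sign of $W^{(\ell)}$ changes the sign of $S_\ell$. It leaves $S_{\ell'}$ unchanged, because $h$ and $\varphi$ are even. Hence
\begin{equation}\label{eq:orth}
\EE[S_\ell S_{\ell'}^\top]=0\qquad(\ell\ne\ell').
\end{equation}
Given $(R,\beta)$, the mean of the product of the entries $e$ and $e'$ of $\varphi(\Lambda^3\beta,\Lambda w)$ is
\[
\tfrac12\exp\big(-\tfrac12\Lambda^2R^2\nor{e-e'}^2\big)+\tfrac12\cos(2\Lambda^3\beta)\exp\big(-\tfrac12\Lambda^2R^2\nor{e+e'}^2\big).
\]
When $R\ge1/2$, this equals $\delta_{ee'}/2$ up to a negligible error. Recall that $q\le n$ and $p\ge n^{-2}$. From \eqref{eq:h} and \eqref{eq:a} we obtain
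\begin{equation}\label{eq:iso}
c\kappa^2p\,\Id\le\EE[S_\ell S_\ell^\top]\le C\kappa^2p\,\Id.
\end{equation}

\noindent\emph{The Gaussian limit.} Keep $\sigma$ and the inputs fixed, and let all the hidden sizes tend to infinity. By Theorem~\ref{thm:general}, the second moments of $F$ converge to those of $\bar G$. Along a subsequence, the joint second moments of $(\sum_\ell S_\ell,Q)$ also converge. Take a centered Gaussian pair $(G_0,G_1)$ with the limiting moments. By \eqref{eq:expansion}--\eqref{eq:iso}, we can realize
\[
\bar G=G_0+G_1,\qquad\EE[G_0G_0^\top]\le C\kappa^2p\,\Id,\qquad\nor{G_1}_2=o(\kappa\sqrt{pq}).
\]
We claim that, outside a negligible event $\Omega_0$,
\begin{equation}\label{eq:sup}
\sup_{s,v}|\ang{G_0,\varphi(s,v)}|\le C\Lambda\kappa\sqrt{pq}.
\end{equation}
By periodicity, it suffices to consider $(s,v)\in[0,2\pi]^{d+1}$. A grid of mesh $n^{-2}$ in this cube has at most $e^{C\Lambda^2}$ points. Each scalar product has variance at most $C\kappa^2pq$, so a union bound proves \eqref{eq:sup} on the grid. Every wave is within Euclidean distance $1$ of a wave from the grid, and $\nor{G_0}\le\Lambda\kappa\sqrt{pq}$ outside a negligible event. This proves the claim.

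\smallskip
\noindent\emph{Conclusion.} Return to the given hidden sizes. Choose $\ell$ with $n_\ell=n$ and put $S=S_\ell$. By gluing, any coupling of $F$ and $\bar G$ extends to a space that carries the weights and $(G_0,G_1)$. On this space \eqref{eq:sup} gives
\[
\EE\ang{G_0,S}\le C\Lambda\kappa^2\sqrt{pq}\sum_{i=1}^n\EE\big[|a_i^{(\ell)}|h(\beta_i^{(\ell)})\big]+\nor S_2\nor{G_0}_4\PP(\Omega_0)^{1/4}.
\]
By \eqref{eq:h} and \eqref{eq:a}, the sum is at most $Cp\sqrt n$. The first term is thus at most
\[
C\kappa^2pq\,\Lambda\sqrt{np/q}=C\Lambda^{-1/2}\kappa^2pq.
\]
The second term and $\EE\ang{G_1,S}$ are also $o(\kappa^2pq)$. On the other hand, \eqref{eq:expansion}--\eqref{eq:iso} give
\[
\EE\ang{F,S}=\nor S_2^2+\EE\ang{Q,S}\ge c\kappa^2pq.
\]
For large $n$ it follows that
\[
c\kappa^2pq\le\EE\langle F-\bar G,S\rangle\le C\kappa\sqrt{pq}\,\|F-\bar G\|_2.
\]
The coupling was arbitrary, so \eqref{eq:goal} holds.
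\end{proof}

\subsection{Large depth}
Soft thresholding subtracts an almost constant amount from the standard deviation at each layer. It thus reduces the signal while preserving the fluctuations already accumulated. We choose the threshold so that, at the output, the signal is as small as those fluctuations whenever the depth allows it.

\begin{proposition}\label{prop:deep}
Let the $H=L-1$ hidden layers all have size $n$, with $C\le H\le cn$. There is $\delta\in(0,2/H]$ such that, for $\sigma(z)=\operatorname{sign}(z)(|z|-\delta)^+$, one output, and one input with $\nor x^2=n_0$,
\[
\W_2(f^{(L)},G^{(L)})\ge c\min\big\{\sqrt{H/n},\,H^2/n\big\}.
\]
\end{proposition}

Theorem~\ref{thm:main}(ii) follows by taking $k$ inputs of this norm and applying \eqref{eq:blocks} to the $kn_L$ entries. The condition $H\ge C$ is automatic there if $c$ is small enough.

\begin{proof}
Write $\ang{\cdot,\cdot}_*=\ang{\cdot,\cdot}/n$ on $\R^n$, with associated norm $\nor\cdot_*$. Let $Z_1,\dots,Z_H$ be independent standard Gaussian vectors in $\R^n$, independent of $\zeta$. Then $f^{(L)}$ and $G^{(L)}$ have the laws of $R_L\zeta$ and $r_L\zeta$, where $R_1=r_1=1$ and
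\[
R_{\ell+1}=\nor{(R_\ell|Z_\ell|-\delta)^+}_*,\qquad r_{\ell+1}=\nor{(r_\ell|\zeta|-\delta)^+}_2.
\]

\noindent\emph{Choice of the threshold.} We always have $r_\ell-\delta\le r_{\ell+1}\le r_\ell$ and $r_{\ell+1}^2\le\EE(r_\ell|\zeta|-\delta)^2$. If $r_\ell\ge2\delta$, the last inequality gives
\begin{equation}\label{eq:drift}
r_{\ell+1}\le r_\ell-\delta\sqrt{2/\pi}+\frac{\delta^2}{2r_\ell}\le r_\ell-\frac\delta2.
\end{equation}
Put $r=4\max\{\sqrt\tau,1/H\}<1$. For $\delta=0$ we have $r_L=1$. For $\delta=2/H$ we have $r_L<r$, since otherwise \eqref{eq:drift} would apply at every step and give $r_L\le0$. By continuity, we can fix $\delta\in(0,2/H]$ with $r_L=r$.

Now $r\ge2\delta$, so \eqref{eq:drift} yields $r_\ell\ge(4+L-\ell)\delta/2$. Setting $\varepsilon_\ell=\delta^2/r_\ell^2$, we have
\begin{equation}\label{eq:eps}
\varepsilon_\ell\le\frac14,\qquad\sum_{\ell=1}^H\varepsilon_\ell\le1,\qquad r_{\ell+1}\ge\frac12\quad\text{for }\ell\le H/4.
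\end{equation}

\noindent\emph{A linear recursion.} Define
\[
v_\ell=(r_\ell|Z_\ell|-\delta)^+,\qquad a_\ell=\frac{\ang{|Z_\ell|,v_\ell}_*}{\nor{v_\ell}_*}\ge0,\qquad\xi_\ell=\nor{v_\ell}_*-r_{\ell+1},
\]
with $a_\ell=0$ if $v_\ell=0$. The pairs $(a_\ell,\xi_\ell)$ are independent. Since $v_\ell$ has non-negative entries,
\[
R_{\ell+1}\ge\frac{\ang{R_\ell|Z_\ell|-\delta,v_\ell}_*}{\nor{v_\ell}_*}=a_\ell(R_\ell-r_\ell)+\nor{v_\ell}_*.
\]
The resulting inequality is trivial if $v_\ell=0$. By induction, $R_\ell-r_\ell\ge Y_\ell$, where
\[
Y_1=0,\qquad Y_{\ell+1}=a_\ell Y_\ell+\xi_\ell.
\]

We estimate the coefficients. The number $a_\ell$ is the length of the projection of $|Z_\ell|$ on the span of $v_\ell$, and the entries of $|Z_\ell|-v_\ell/r_\ell$ lie in $[0,\delta/r_\ell]$. Therefore
\begin{equation}\label{eq:slope}
\nor{Z_\ell}_*^2-\varepsilon_\ell\le a_\ell^2\le\nor{Z_\ell}_*^2.
\end{equation}
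Next write $\xi_\ell=r_{\ell+1}(V-1)$. Then $V^2$ is an average of $n$ i.i.d.\ variables of mean one. Since $\delta/r_\ell\in[0,1/2]$, their variance is bounded below and each of their moments is bounded above by an absolute constant. We use the relations $|V-1|\le|V^2-1|$, $\;1-\EE V=\EE(V-1)^2/2$, and
\[
\EE(V^2-1)^2\le\nor{V-1}_2\nor{V+1}_4\nor{V^2-1}_4.
\]
They give, respectively,
\begin{equation}\label{eq:xi}
\nor{\xi_\ell}_8\le\frac C{\sqrt n},\qquad|\EE\xi_\ell|\le\frac Cn,\qquad\EE\xi_\ell^2\ge\frac{c\,r_{\ell+1}^2}n.
\end{equation}
By \eqref{eq:slope}, $\|a_\ell^j-1\|_2\le C(n^{-1/2}+\varepsilon_\ell)$ for $j\le3$. Hence
\[
|\EE[a_\ell^j\xi_\ell]|\le\gamma_\ell:=C\Big(\frac1n+\frac{\varepsilon_\ell}{\sqrt n}\Big),\qquad j=0,1,2,3.
\]
The sum $\gamma=\sum_\ell\gamma_\ell$ is at most $C\sqrt\tau(\sqrt\tau+H^{-1/2})$. By the choice of the constants in $C\le H\le cn$, we may assume that $\gamma/\sqrt\tau$ is as small as we need.

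\smallskip
\noindent\emph{Fluctuations.} Since $0\le\EE a_\ell\le1$, we have $|\EE Y_\ell|\le\gamma$ for all $\ell$. Consequently
\[
\EE Y_{\ell+1}^2\ge(1-\varepsilon_\ell)\EE Y_\ell^2+\EE\xi_\ell^2-2\gamma\gamma_\ell.
\]
By \eqref{eq:eps} and \eqref{eq:xi}, this gives
\[
\EE Y_L^2\ge e^{-2}\sum_{\ell=1}^H\EE\xi_\ell^2-2\gamma^2\ge c\tau.
\]
Let $M=\max_\ell\nor{Y_\ell}_4$. Expand $\EE(a_\ell Y_\ell+\xi_\ell)^4$, use $\EE a_\ell^4\le1+2/n$, and sum over the layers. The result is
\[
M^4\le2\tau M^4+4\gamma M^3+C\tau\big(M^2+Mn^{-1/2}+n^{-1}\big),
\]
which implies $M\le C\sqrt\tau$. By H\"older's inequality $\EE|Y_L|\ge c\sqrt\tau$, and so
\[
\EE Y_L^+\ge\tfrac12(\EE|Y_L|-\gamma)\ge c\sqrt\tau.
\]
The Paley--Zygmund inequality now gives
\begin{equation}\label{eq:anti}
\PP(R_L\ge r+c\sqrt\tau)\ge\PP(Y_L\ge c\sqrt\tau)\ge c.
\end{equation}

\noindent\emph{Conclusion.} The function $\phi(y)=\cos(\sqrt2y)-2e^{-1/2}\cos y+e^{-1}$ is $3$-Lipschitz, and
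\[
\EE\phi(s\zeta)=\big(e^{-s^2/2}-e^{-1/2}\big)^2.
\]
In particular $\EE\phi(\zeta)=0$. Using \eqref{eq:anti} and $\sqrt\tau\le r$, we get
\[
\W_2(R_L\zeta,r\zeta)\ge\frac r3\,\EE\phi(R_L\zeta/r)\ge\frac{c\tau}r=\frac c4\min\{\sqrt\tau,H\tau\}.\qedhere
\]
\end{proof}

\subsection{Wide output}
With many outputs, the fluctuations of the kernel can be read from the singular values of $f^{(L)}$, and the identity activation suffices.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $\sigma(z)=z$, $n_0=k$ and $\X=\sqrt k\,\Id$. Write $m=n_L$, so that $G^{(L)}$ is a standard Gaussian $m\times k$ matrix. The assumptions give
\[
u:=(k+1)(\tau+1/m)\le4k\tau\le1/11.
\]
Let $\Phi(Y)$ be the distance from $Y\in\R^{m\times k}$ to the set $\{O:O^\top O=m\,\Id\}$. This function is $1$-Lipschitz. Moreover $\Phi(Y)^2=m\sum_i(y_i-1)^2$, where the $y_i$ are the singular values of $Y/\sqrt m$. For $y>0$ we have
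\begin{align}
8(y-1)^2&\ge6(y^2-1-\log y^2)-(y^2+y^{-2}-2),\label{eq:low}\\
8(y-1)^2&\le(y^2-1)^2+(y^2+y^{-2}-2).\label{eq:up}
\end{align}
Indeed, the difference of the two sides of \eqref{eq:low} vanishes at $1$ and has derivative $2(y-1)^3(3y+1)/y^3$. Inequality \eqref{eq:up} reduces to $(1+y)^2+(1+1/y)^2\ge8$.

Let $S=Z^\top Z/n$, where $Z$ is a standard Gaussian $n\times k$ matrix and $n>k+1$. The classical Wishart formulas give
\[
\EE S=\Id,\qquad\EE\nor{S-\Id}^2=\frac{k(k+1)}n,\qquad\EE S^{-1}=\Big(1-\frac{k+1}n\Big)^{-1}\Id.
\]
Also, $\det S$ is distributed as a product of the variables $\chi^2_{n-i}/n$ for $0\le i<k$. Since $\EE\log\chi^2_\nu\le\log\nu-1/\nu$, we have $-\EE\log\det S\ge k(k+1)/(2n)$.

Put $B_\ell=(f^{(\ell)})^\top f^{(\ell)}/n_\ell$ and $B_0=\Id$. In law, $B_\ell=\sqrt{B_{\ell-1}}\,S_\ell\sqrt{B_{\ell-1}}$ for $\ell=1,\dots,L$, where the $S_\ell$ are independent matrices as above with $n=n_\ell$. Therefore
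\[
\EE\tr B_L=k,\qquad-\EE\log\det B_L\ge\frac{ku}2,\qquad\EE\tr B_L^{-1}-k\le\frac{ku}{1-u}\le1.1\,ku.
\]
Apply \eqref{eq:low} to $f^{(L)}$ and \eqref{eq:up} to $G^{(L)}$. This gives
\[
8\,\EE\Phi(f^{(L)})^2\ge1.9\,k(k+1)(1+m\tau),\qquad8\,\EE\Phi(G^{(L)})^2\le2.1\,k(k+1).
\]
For $x\ge1$ we have $\sqrt{1.9(1+x)}-\sqrt{2.1}\ge0.97(1+\sqrt x)-1.45\ge0.49\sqrt x$. Taking $x=m\tau$, we conclude that
\[
\W_2(f^{(L)},G^{(L)})\ge\|\Phi(f^{(L)})\|_2-\|\Phi(G^{(L)})\|_2\ge\tfrac16\,k\sqrt{m\tau}.\qedhere
\]
\end{proof}

\section{Some remarks on logarithms and biases}\label{sec:remarks}

For the smallest architecture we can identify the logarithmic correction.

\begin{proposition}\label{prop:log}
For $k=1$, $L=2$, $n_2=1$ and $n_1=n\ge C$,
\[
\frac c{\sqrt{n\log n}}\le\Err\le\frac C{\sqrt{n\log n}}.
\]
\end{proposition}

\begin{proof}
Let $X$ be the value of one hidden neuron after activation, and let $\lambda=\EE X^2$, which we may assume positive. The output has the law of $\sqrt A\,\zeta$, where $A$ is an average of $n$ independent copies of $X^2$ and is independent of $\zeta$. The limit is $\sqrt\lambda\,\zeta$.

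For the lower bound, take $n_0=1$, the input $1$, and $\sigma(z)=(z-t)^+$ with $\PP(\zeta>t)=1/n$. Then
\[
\lambda\ge t^{-2}\,\PP(\zeta>t+1/t)\ge\frac c{n\log n}.
\]
The output vanishes with probability $(1-1/n)^n\ge1/4$. On any event of that probability the integral of $\zeta^2$ is at least $c$. Hence every coupling has squared cost at least $c\lambda$.

For the upper bound, note that $X$ is a $1$-Lipschitz function of a standard Gaussian variable and vanishes at zero. We use the one-dimensional case of \cite[Theorem~3]{CP}: if $A'\ge0$ has mean one and is independent of $\zeta$, then $\W_2(\sqrt{A'}\zeta,\zeta)\le C\nor{A'-1}_8^2$. With $A'=A/\lambda$, this bounds our distance by $C\lambda^{-3/2}/n$, which suffices if $\lambda\ge n^{-1/4}$.

Suppose now that $\lambda<n^{-1/4}$, and put $\mu=\EE X^4$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality give
\[
\mu\log(\mu/\lambda^2)\le\EE[X^4\log(X^4/\mu)]\le8\lambda.
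\]
Thus either $\mu\le\lambda^{3/2}$ or $\mu\le16\lambda/\log(1/\lambda)$. In both cases the squared distance is at most
\[
\EE(\sqrt A-\sqrt\lambda)^2\le\frac{\operatorname{Var}A}\lambda\le\frac\mu{n\lambda}\le\frac C{n\log n}.\qedhere
\]
\end{proof}

\begin{remark}
The rate $1/n$ can fail to be uniform in the inputs even for one fixed activation. By scaling, the example above becomes the activation $(z-1)^+$ at the input $1/t$. For this activation, the supremum of the distance over inputs in $[0,1]$ is therefore at least $c/(\sqrt n\log n)$.
\end{remark}

\begin{remark}
The examples also show that \eqref{eq:general} is sharp, in the same regimes, with the unit bias variances of \cite[Theorem~1.1]{BT}. The network with unit bias variances, inputs $s\X$ and activation $s\sigma(\cdot/s)$ is $s$ times the original network with bias variances $s^{-2}$. Both sides of \eqref{eq:general} are continuous in the bias variances. Their ratio therefore tends to its value without biases as $s\to\infty$.
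\end{remark}

\end{document}
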